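# Tolerance Bounds for Encoding Fuzzy Tree Automata Into High-Order Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recursive neural network encodes a tree automaton stably when its signals stay within a tolerance ε of their nominal values on trees of any depth. For m states and rank r, the stability condition of Gori and Petrosino asks for low signals of order $m^{-r}$, and other one-hot analyses allow order $1/m$. We study the largest tolerance that can be guaranteed for all automata by one-layer high-order networks with a response neuron, allowing arbitrary codes and weights. For deterministic automata with fuzzy final states and fixed $r\ge2$, it is $\Theta(m^{-(r-1)/(2r)})$. The construction uses exponentially many neurons. Over unrestricted alphabets this is necessary: with N neurons and $\log^r m\le\log N\le m$, the optimum is $\Theta((\log N)^{1/(2r)}/\sqrt m)$. For nondeterministic fuzzy automata of rank two, the optimum is $\Theta((\log m)/m)$, however many membership degrees are used. For higher fixed rank we place it between $m^{-(r-1)}$ and $m^{-\lfloor r/2\rfloor+o(1)}$.**

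***Index Terms*—Fuzzy tree automata, Grothendieck's inequality, high-order networks, lower bounds, recursive neural networks, stability.**

## I. Introduction

Symbolic rules inserted into a network of continuous neurons remain useful only if the network keeps obeying them on long inputs. The usual guarantee assigns one interval to low signals and one to high signals, and shows that every transition respects these intervals. This approach was developed for finite-state automata in [5] and [14], and for fuzzy automata in [15]. The width of the intervals, called the tolerance, measures how imprecise the neurons may be.

In recursive networks [8], which process trees, the errors of several children meet at each vertex. Gori and Petrosino [11] determinize a fuzzy tree automaton and program the result into a network of order $r+1$. For $m$ deterministic states, their Theorem 3 requires low signals of size $O(m^{-r})$, and $m$ can be exponential in the size of the original automaton. Carrasco and Forcada [4] obtain tolerances of order $1/m$ from a theorem of Šíma [19], and they also encode nondeterministic tree automata [7]. The number of neurons is studied in [10]. Redundant codes have been used to protect attractor state machines [6] and feedforward neurons [17] against other kinds of faults. We know of no earlier limit on the tolerance of high-order tree encodings that holds for all codes and all network sizes.

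This paper gives such limits, together with constructions that attain several of them. We keep the architecture of [11], that is, one layer of high-order neurons, one of which signals acceptance. The code, the weights and the number of neurons are free. For fixed $r\ge2$ and the worst automaton with $m$ states, we obtain the following.

| Automaton | Tolerance achieved | Limit for every encoding |
|---|---|---|
| Deterministic | $\Omega(m^{-(r-1)/(2r)})$ | $O(m^{-(r-1)/(2r)})$ |
| Nondeterministic fuzzy, $r=2$ | $\Omega((\log m)/m)$ | $O((\log m)/m)$ |
| Nondeterministic fuzzy, $r\ge3$ | $\Omega((\log m)/m^{r-1})$ | $O(((\log^3 m)/m)^{\lfloor r/2\rfloor})$ |

For deterministic automata the exponent $r$ of [11] can therefore be lowered to $1/4$ on binary trees and to $1/3$ on ternary trees, and no further. For nondeterministic automata the exponent must grow linearly with $r$, although our bounds do not match when $r\ge3$. The constructions in the table have exponential size. In the deterministic case we also quantify what smaller networks can achieve.

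Section II defines the automata, the networks and the tolerance. Section III gives the encodings, and Section IV proves the limits. Section V lists the questions left open.

## II. Fuzzy Tree Automata and Stable Encodings

### A. Basic Background

We write $[n]=\{1,\dots,n\}$, use $\log$ for the binary logarithm, and denote unit vectors by $e_j$. For a multilinear form $P$, the norm $\|P\|$ is the maximum of $|P|$ over arguments with entries in $[-1,1]$. Asymptotic constants may depend on $r$.

We adopt the maximum rank convention of [11]. A tree over a finite alphabet $\Sigma$ is either nil or $a(t_1,\dots,t_r)$, where $a\in\Sigma$ and the $t_p$ are trees.

*Definition 1:* A *nondeterministic fuzzy frontier-to-root tree automaton* (NFFRTA) $\mathcal A$ has a set $K$ of $m$ states, a nil state $S_0\in K$, rule degrees $\mu_a:K^r\times K\to[0,1]$ and final degrees $F:K\to[0,1]$. Let $\nu_{\rm nil}$ be the indicator of $S_0$, and let
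$$\nu_{a(t_1,\dots,t_r)}(S)=\max_{S_1,\dots,S_r}\min\{\mu_a(S_1,\dots,S_r,S),\nu_{t_1}(S_1),\dots,\nu_{t_r}(S_r)\}.$$
The *acceptance degree* of $t$ is $\mu_{\mathcal A}(t)=\max_S\min\{\nu_t(S),F(S)\}$. The tree is *accepted* if this degree is positive.

The automaton is *deterministic* (a DFRTA) if each $\mu_a$ is the indicator of the graph of a function $\delta_a:K^r\to K$. Its final degrees may still be fuzzy.

### B. High-Order Networks and Their Tolerance

A network with $N$ neurons receives vectors $X^1,\dots,X^r\in[0,1]^N$ from the children of a vertex labeled $a$. With $\sigma(x)=1/(1+e^{-x})$, it computes
$$X_i=\sigma(\alpha_{i,a}),\qquad \alpha_{i,a}=\theta_i+\sum_{j_1,\dots,j_r}W_{i,j_1,\dots,j_r,a}X^1_{j_1}\cdots X^r_{j_r}.\tag{1}$$

*Definition 2:* The network *encodes $\mathcal A$ with tolerance* $\varepsilon\in(0,1/2)$ if each tree $t$ has a code $c(t)\in\{0,1\}^N$ such that the following hold.

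1) *Stability:* If $\|X^p-c(t_p)\|_\infty\le\varepsilon$ for all $p$, then $\|X-c(a(t_1,\dots,t_r))\|_\infty\le\varepsilon$.
2) *Response:* One neuron, indexed by 0, has $c_0(t)=1$ exactly when $t$ is accepted.
3) *Degree:* $\mu_{\mathcal A}(t)$ is a fixed linear function of $c(t)$.

A nil child supplies $c({\rm nil})$. By induction, thresholding the signals at the root of $t$ recovers $c(t)$. Conditions 2) and 3) correspond to equations (20) and (18) of [11]. The code is allowed to depend on more than the state of the automaton.

We denote by $\varepsilon_{\rm D}(m,r)$ the supremum of those $\varepsilon$ for which every DFRTA with $m$ states and rank $r$ has an encoding with tolerance at least $\varepsilon$. The quantity $\varepsilon_{\rm NF}(m,r)$ is defined in the same way for NFFRTAs.

*Example 1:* Give a DFRTA a one-hot code, weight $H$ on each transition and bias $-H/2$. The product belonging to the active tuple is at least $(1-\varepsilon)^r$. All other products sum to at most $(1+m\varepsilon)^r-1$. Hence tolerance $1/(5rm)$ is attained for large $H$. This is the benchmark for the next section.

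## III. Encodings With Large Tolerance

### A. Encoding of Deterministic Automata

Fix an integer $s\in[m]$, which will control the size of the network. Put $\ell=\lceil m/s\rceil$ and $\kappa=\sqrt{3\ell}\le\sqrt{6m/s}$, and regard $K$ as a subset of $[s]\times[\ell]$.

Take a list $\mathcal H$ of $O(\ell^2)$ vectors in $\{\pm1\}^\ell$ whose coordinates are unbiased and four-wise independent [1]. Let $\mathcal F$ be the list of functions
$$f(i,j)=\tau_ih_j,\qquad \tau\in\{\pm1\}^s,\ h\in\mathcal H,$$
restricted to $K$. Extend it to a list $\mathcal G$ by adding the $\pm1$ indicators of each single state and of $\{S:F(S)>0\}$. The *codeword* of $S$ is $u_S=(g(S))_{g\in\mathcal G}$.

There are two useful ways to read a vector $x\in\mathbb R^{\mathcal G}$. The first is the correlation decoder
$$(Jx)(S)=\mathbb E_{f\in\mathcal F}\,f(S)x_f .$$
The functions $f\mapsto f(S)$ are orthonormal, so Bessel's inequality gives
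$$Ju_S=e_S,\qquad \|Jx\|_2\le\|x\|_\infty,\qquad \|Jx\|_1\le\sqrt m\,\|x\|_\infty.\tag{2}$$

The second reads a single function of the state. For each $w\in[-1,1]^K$ there is a linear form $D_w$ with
$$D_w(u_S)=w(S),\qquad \|D_w\|\le\kappa.\tag{3}$$
To see this, pad any $y\in\mathbb R^K$ with zeros and split it into rows $y_1,\dots,y_s$. The variable $Z=\langle y_i,h\rangle$ has $\mathbb EZ^2=\|y_i\|_2^2$ and $\mathbb EZ^4\le3\|y_i\|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge\|y_i\|_2/\sqrt3$. Therefore
$$\max_{f\in\mathcal F}\langle y,f\rangle\ge\mathbb E_h\sum_i|\langle y_i,h\rangle|\ge\|y\|_1/\kappa .$$
By separation, $w/\kappa$ is a convex combination of members of $\mathcal F$, which proves (3).

We identify a table $T:K^k\to[-1,1]$ with the $k$-linear form on $\mathbb R^K$ that has these coefficients.

*Example 2:* If each $x^p$ is within $\eta$ of a codeword, then by (2) the form $T(Jx^1,\dots,Jx^r)$ returns the table entry with error at most $(1+\eta\sqrt m)^r-1$. This uses only orthonormality, so $\mathcal F$ could be replaced by the rows of a Hadamard matrix of order below $2m$. The programming described below then gives tolerance $1/(6r\sqrt m)$ with $O(m)$ neurons.

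To go beyond $m^{-1/2}$, we correct this form away from the codewords.

*Lemma 1:* Let $k\ge1$, $T:K^k\to[-1,1]$ and $\lambda=\kappa m^{(k-1)/2}$. There is a $k$-linear form $R_T$ on $\mathbb R^{\mathcal G}$ with $\|R_T\|\le4^k\lambda$ that equals $T(Jx^1,\dots,Jx^k)$ whenever at least one argument is a codeword.

*Proof:* Fix $p\in[k]$. Arrange $T$ as an $m^{k-1}\times m$ matrix $M$ whose columns are indexed by argument $p$. Let $Bx$ list the values $D_w(x)$ over the rows $w$ of $M$. Then $Bu_S=Me_S$ and $\|Bx\|_2\le\lambda\|x\|_\infty$.

Let $G$ be the pseudoinverse of the part of $M$ with singular values above $\lambda$. Both $\Pi=GM$ and $MG$ are orthogonal projections. The spectral norms of $G$ and $M({\rm Id}-\Pi)$ are at most $1/\lambda$ and $\lambda$, respectively.

Put $E_p=\Pi J-GB$, so that $M(J-E_p)=M({\rm Id}-\Pi)J+MGB$. For $\|x\|_\infty\le1$ we obtain
$$E_pu_S=0,\qquad \|E_px\|_2\le2,\qquad \|M(J-E_p)x\|_2\le2\lambda .$$
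Define
$$R_T=T(Jx^1,\dots,Jx^k)-T(E_1x^1,\dots,E_kx^k).$$
The second term vanishes if some argument is a codeword. By telescoping,
$$R_T=\sum_{p=1}^kT\big(E_1x^1,\dots,E_{p-1}x^{p-1},(J-E_p)x^p,Jx^{p+1},\dots,Jx^k\big).$$
By Cauchy–Schwarz, term $p$ has norm at most $2^{p-1}\cdot2\lambda$. The sum is at most $4^k\lambda$. ∎

A *slice* $T|b$ is the table obtained by fixing some arguments of $T$ to the states listed in $b$.

*Lemma 2:* To every table $T:K^k\to[-1,1]$, $k\ge0$, one can assign a $k$-linear form $P_T$ with the following properties.

1) For $k=0$, $P_T=T$.
2) Fixing an argument of $P_T$ to $u_S$ gives the form assigned to the corresponding slice.
3) For $k\ge1$, $\|P_T\|\le8^kk!\,\kappa m^{(k-1)/2}$.

*Proof:* We use induction on $k$. For $I\subsetneq[k]$, write $x^I=(x^p)_{p\in I}$ and put
$$Q_I=\sum_{b\in K^{[k]\setminus I}}P_{T|b}(x^I)\prod_{p\notin I}(Jx^p)(b_p).$$
In particular, $Q_\emptyset=T(Jx^1,\dots,Jx^k)$. Define
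$$P_T=(-1)^{k+1}R_T+\sum_{\emptyset\ne I\subsetneq[k]}(-1)^{k-|I|+1}Q_I .$$

Suppose that $x^p=u_S$. Then $R_T=Q_\emptyset$ by Lemma 1. By (2) and the induction hypothesis, $Q_I=Q_{I\cup\{p\}}$ whenever $p\notin I$ and $I\cup\{p\}\ne[k]$. These terms cancel in pairs. Only $Q_{[k]\setminus\{p\}}$ remains, with a positive sign, and it is the form of the slice. This proves 2).

Let $\lambda$ be as in Lemma 1. For $|I|=j\ge1$, the induction hypothesis and (2) give $\|Q_I\|\le8^jj!\,\lambda$. Hence
$$\frac{\|P_T\|}{\lambda}\le4^k+\sum_{j=1}^{k-1}\binom kj8^jj!\le8^kk!\left(\tfrac12+e^{1/8}-1\right)\le8^kk!.\qquad∎$$

We now program the network. Each $g\in\mathcal G$ receives two neurons. In state $S$, the neuron $X_g^+$ is high exactly when $g(S)=1$, and $X_g^-$ is high exactly when $g(S)=-1$. If child $p$ is within $\varepsilon$ of the code of $S_p$, the vector $x^p$ of its differences $X_g^+-X_g^-$ is within $2\varepsilon$ of $u_{S_p}$.

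For the symbol $a$, put $T=g\circ\delta_a$ and give $X_g^\pm$ the activation $\pm HP_T(x^1,\dots,x^r)$. This has the form (1), with real weights and zero bias. Choose
$$\varepsilon=\frac{s^{1/(2r)}}{128\,r\sqrt m}.\tag{4}$$
Expand $P_T$ around the codewords. By Lemma 2, a term containing $k$ error vectors is the form of a $k$-ary slice evaluated at those vectors. Thus
$$\begin{aligned}|P_T(x^1,\dots,x^r)-T(S_1,\dots,S_r)|&\le\sum_{k=1}^r\binom rk8^kk!\,\kappa m^{(k-1)/2}(2\varepsilon)^k\\&\le\sqrt{\frac6s}\,\sum_{k=1}^r\frac{s^{k/(2r)}}{8^k}\le\frac{\sqrt6}7<\frac12 .\end{aligned}$$
Every activation therefore has the correct sign and magnitude at least $H/2$. Stability follows for $H\ge2\ln(1/\varepsilon)$. The indicators added to $\mathcal F$ supply the response neuron and the acceptance degree. We have proved the following.

*Theorem 1:* For each $s\in[m]$, every DFRTA with $m$ states and rank $r$ has an encoding with $O(2^sm^2)$ neurons and tolerance (4). For $s=m$, the tolerance is $m^{-(r-1)/(2r)}/(128r)$.

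Increasing $H$ brings the outputs arbitrarily close to their nominal values. The network then withstands disturbances of any fixed size below $\varepsilon$, added at every neuron and vertex, with signals clipped to $[0,1]$.

### B. Encoding of Nondeterministic Fuzzy Automata

Let $r\ge2$ and $m\ge64$. Let $\rho_1<\dots<\rho_d$ be the positive degrees occurring in the rules and in $F$, and put $K_\rho(t)=\{S:\nu_t(S)\ge\rho\}$. We use one neuron $(\rho,V)$ for each degree $\rho$ and each $V\subseteq K$. It is high exactly when $K_\rho(t)$ meets $V$.

Fix $a$, $\rho$ and $V$. For $b\in K^{r-1}$, put $V_{b,p}=\{b_p\}$ if $p<r$, and
$$V_{b,r}=\{S':\mu_a(b,S',S)\ge\rho\text{ for some }S\in V\}.$$
The neuron must be high on $a(t_1,\dots,t_r)$ exactly when there is a $b$ such that $K_\rho(t_p)$ meets $V_{b,p}$ for all $p$. We test several tuples $b$ together, while paying the first-order error of only one. Let
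$$h=\left\lfloor\frac{\log m}6\right\rfloor,\qquad \varepsilon=\frac h{16\,r\,m^{r-1}}.\tag{5}$$
Divide $K^{r-1}$ into at most $2m^{r-1}/h$ groups of size at most $h$.

For a group $B$, let $A_p$ be the set of $b\in B$ for which $K_\rho(t_p)$ meets $V_{b,p}$. For nonempty $Z\subseteq B$, let $x_Z^p$ be the signal of neuron $(\rho,\bigcup_{b\in Z}V_{b,p})$ at child $p$. Its nominal value is the indicator of $Z\cap A_p\ne\emptyset$. Define
$$L_Y(x)=\sum_{\emptyset\ne Z\subseteq Y}(-1)^{|Z|+1}x_Z,\qquad \Phi_B=\sum_{\emptyset\ne Y\subseteq B}(-1)^{|Y|+1}\prod_{p=1}^rL_Y(x^p).$$
By inclusion–exclusion, the nominal value of $L_Y(x^p)$ is the indicator of $Y\subseteq A_p$.

Suppose that all children except child $p$ send nominal signals, and let $A=\bigcap_{j\ne p}A_j$. Then
$$\Phi_B=\sum_{\emptyset\ne Z\subseteq A}x_Z^p\sum_{Z\subseteq Y\subseteq A}(-1)^{|Y|+|Z|}=x_A^p,$$
where $x^p_\emptyset=0$. So the nominal value of $\Phi_B$ is the indicator of $\bigcap_pA_p\ne\emptyset$, and its first-order error is at most $r\varepsilon$.

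The form $\Phi_B$ is a signed sum of at most $2^{(r+1)h}\le m^{(r-1)/2}$ products of $r$ signals in $[0,1]$. Each product differs from its first-order expansion by at most $(r\varepsilon)^2$. Since $r\varepsilon\le m^{-(r-1)/2}$, the total error of $\Phi_B$ is at most $2r\varepsilon$. The error of $\sum_B\Phi_B$ is thus at most $1/4$. Consequently, the activation
$$H\Big(\sum_B\Phi_B-\tfrac12\Big),\qquad H\ge4\ln(1/\varepsilon),$$
is stable.

Finally, give the neuron $(\rho_i,\{S:F(S)\ge\rho_i\})$ the output weight $\rho_i-\rho_{i-1}$, where $\rho_0=0$. This computes $\mu_{\mathcal A}$, and the neuron with $i=1$ is the response neuron. This establishes the next theorem.

*Theorem 2:* For $r\ge2$ and $m\ge64$, every NFFRTA with $m$ states and $d\ge1$ positive degrees has an encoding with $d\,2^m$ neurons and tolerance (5). The tolerance does not depend on $d$.

## IV. Limits to High-Order Network Stability

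### A. Necessary Conditions

Throughout this section $r\ge2$. For an encoding with tolerance $\varepsilon$, put
$$\eta=\varepsilon/3,\qquad u(t)=(1,\,2c(t)-1)\in\{\pm1\}^{N+1}.$$

*Lemma 3:* For each symbol $a$ there is an $r$-linear form $P$ with the following properties. The value $P[t_1,\dots,t_r]=P(u(t_1),\dots,u(t_r))$ is positive if $a(t_1,\dots,t_r)$ is accepted, and negative otherwise. If $P_I$ is obtained by fixing each argument $p\notin I$ to $u(t_p)$, then
$$\eta^{|I|}\,\|P_I\|\le|P[t_1,\dots,t_r]|\qquad\text{for all }I\subseteq[r].\tag{6}$$

*Proof:* Substitute $X^p=(1+(1-\varepsilon)z^p)/2$ in $\alpha_{0,a}$. The result is affine in each $z^p$, so it equals $P((1,z^1),\dots,(1,z^r))$ for an $r$-linear form $P$. If $z^p$ is within $\varepsilon$ of $2c(t_p)-1$, then $X^p$ lies in $[0,1]^N$ and is within $\varepsilon$ of $c(t_p)$. By Definition 2, $P$ has the stated sign at all such points.

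If $(y_0,y)$ is within $\eta$ of $u(t)$, then $y_0>0$, and $y/y_0$ is within $2\eta/(1-\eta)\le\varepsilon$ of $2c(t)-1$. Hence the sign of $P$ is constant when each argument stays within $\eta$ of $u(t_p)$.

For $p\in I$, add $\eta\tau_p\xi^p$ to argument $p$, where $\|\xi^p\|_\infty\le1$ and the $\tau_p$ are independent random signs. The resulting value $Z$ has constant sign and mean $P[t_1,\dots,t_r]$. Therefore
$$\eta^{|I|}|P_I(\xi^I)|=\Big|\mathbb E\,Z\prod_{p\in I}\tau_p\Big|\le\mathbb E|Z|=|P[t_1,\dots,t_r]|.\qquad∎$$

We use two forms of Grothendieck's theorem, whose real constant is below 2 [16, Theorems 2.1 and 2.5].

*Proposition 1:*

a) For each bilinear form $P$ on $\mathbb R^M\times\mathbb R^M$ there are probability vectors $\omega',\omega$ such that, for all $x$ and $y$,
$$|P(x,y)|\le2\|P\|\Big(\sum_j\omega'_jx_j^2\Big)^{1/2}\Big(\sum_j\omega_jy_j^2\Big)^{1/2}.$$

b) For each linear map $R:\ell_\infty^M\to L_1$ and all $u_1,\dots,u_n\in[-1,1]^M$,
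$$\Big\|\Big(\sum_i|Ru_i|^2\Big)^{1/2}\Big\|_{L_1}\le2\sqrt n\,\|R\|.$$

The next lemma is a case of the multilinear inequality of Bombal, Pérez-García and Villanueva [2, Theorem 4.2]. We include the short derivation. For a tuple $b$ of indices, $u_b$ denotes the corresponding tuple of vectors.

*Lemma 4:* If $P$ is $k$-linear and $u_1,\dots,u_n\in[-1,1]^M$, then
$$\sum_j\Big(\sum_{b\in[n]^{k-1}}P(e_j,u_b)^2\Big)^{1/2}\le(2\sqrt n)^{k-1}\|P\|.$$

*Proof:* For $k=1$ there is equality. For $k>1$, let $R_jx=(P(e_j,u_b,x))_{b\in[n]^{k-2}}$. By induction,
$$\sum_j\|R_jx\|_2\le(2\sqrt n)^{k-2}\|P\|\,\|x\|_\infty .$$
If $g$ is a standard Gaussian vector, the left side is the $L_1$ norm of $Rx:(j,g)\mapsto\sqrt{\pi/2}\,\langle g,R_jx\rangle$. By Jensen's inequality,
$$\Big(\sum_i\|R_ju_i\|_2^2\Big)^{1/2}\le\mathbb E_g\Big(\sum_i|Ru_i(j,g)|^2\Big)^{1/2}.$$
Sum over $j$ and apply Proposition 1b). ∎

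### B. Deterministic Automata

We choose a table for which no neuron can be well correlated with many columns. For $T:[n]^r\to\{\pm1\}$, $b\in[n]^{r-1}$ and $x\in\{\pm1\}^n$, put
$$\gamma_b(x)=\frac1n\sum_ix_iT(i,b),\qquad \tau=2\sqrt{\frac{r\ln n}n}.$$

*Lemma 5:* Let $n\ge4$, let $\mathcal X\subseteq\{\pm1\}^n$ be nonempty, and put $L=1+\ln|\mathcal X|$. There is a table $T$ such that
$$\sum_{b:\,|\gamma_b(x)|>\tau}\gamma_b(x)^2\le\frac{4L}n\qquad\text{for all }x\in\mathcal X.$$

*Proof:* Choose $T$ uniformly and fix $x$. The variables $Z_b=n\gamma_b(x)^2$ are independent, and Hoeffding's inequality gives $\Pr(Z_b>z)\le2e^{-z/2}$. Let $Y_b=Z_b$ if $Z_b>4r\ln n$, and $Y_b=0$ otherwise. Integrating the tail gives $\mathbb Ee^{Y_b/4}\le1+4n^{-r}$. Hence
$$\mathbb E\exp\Big(\sum_bY_b/4\Big)\le e^{4/n}\le e .$$
For some $T$, the sum of these exponentials over $x\in\mathcal X$ is at most $e|\mathcal X|$. For this table, $\sum_bY_b\le4L$ for every $x\in\mathcal X$. ∎

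Consider DFRTAs with states $[n]\cup\{S_0,S_+\}$, where $F$ is the indicator of $S_+$. For each $i\in[n]$, one symbol always produces state $i$. Let $t_i$ be the leaf with this label. A symbol $a_T$ sends the tuples in $T^{-1}(1)$ to $S_+$ and all other tuples to $S_0$.

*Theorem 3:* Let $m=n+2\ge6$ and $r\ge2$.

a) There is a DFRTA with $m$ states and $m-1$ symbols such that every encoding, of any size, has
$$\varepsilon\le\frac{12}{\sqrt n}\max\big\{n^{1/(2r)},\sqrt{r\ln n}\big\}.$$

b) For the $m$-state DFRTA that contains all $2^{n^r}$ symbols $a_T$, every encoding with $N$ neurons has
$$\varepsilon\le\frac{12}{\sqrt n}\max\big\{(1+\ln(N+1))^{1/(2r)},\sqrt{r\ln n}\big\}.$$

*Proof:* For an encoding, write $u_i=u(t_i)$, and let $x^j=(u_i(j))_{i\in[n]}$ be the pattern of coordinate $j$. For a), take the single table given by Lemma 5 for $\mathcal X=\{\pm1\}^n$, so that $L\le n$. For b), apply the lemma to the at most $N+1$ patterns of the given encoding.

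Let $P$ be the form of Lemma 3 for $a_T$. Put
$$\beta_b(j)=P(e_j,u_b),\qquad \pi_b=\frac1n\sum_i|P(u_i,u_b)| .$$
Since $P(u_i,u_b)$ has sign $T(i,b)$,
$$\pi_b=\sum_j\beta_b(j)\gamma_b(x^j).\tag{7}$$
Applying (6) with $I=\{1\}$ and with $I=[r]$ gives
$$\eta\sum_j|\beta_b(j)|\le\pi_b,\qquad \eta^r\|P\|\le\pi_b.\tag{8}$$

If $\eta\le2\tau$, the claimed bounds hold. Otherwise, by the first inequality in (8), the terms of (7) with $|\gamma_b(x^j)|\le\tau$ contribute at most $\pi_b/2$. Sum the remaining terms over $b$, apply Cauchy–Schwarz for each $j$, and use Lemmas 5 and 4:
$$\frac12n^{r-1}\eta^r\|P\|\le\frac12\sum_b\pi_b\le2\sqrt{\frac Ln}\sum_j\Big(\sum_b\beta_b(j)^2\Big)^{1/2}\le2\sqrt{\frac Ln}\,(2\sqrt n)^{r-1}\|P\|.$$
As $P\ne0$, we get $\eta^r\le2^{r+1}\sqrt L\,n^{-r/2}$. Hence $\varepsilon=3\eta\le12L^{1/(2r)}/\sqrt n$. ∎

*Corollary 1:* For fixed $r\ge2$,
$$\varepsilon_{\rm D}(m,r)=\Theta\big(m^{-(r-1)/(2r)}\big).$$
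If at most $N$ neurons are allowed, where $\log^rm\le\log N\le m$, the worst-case optimum over all finite alphabets is $\Theta((\log N)^{1/(2r)}/\sqrt m)$.

*Proof:* Combine Theorem 3 with Theorem 1, taking $s=m$ for the first claim and $s=\lfloor(\log N)/2\rfloor$ for the second. In the stated range, the network has at most $N$ neurons for large $m$, and $\sqrt{\log m}\le(\log N)^{1/(2r)}$. ∎

Theorem 3b) also shows that, over unrestricted alphabets, networks of polynomial size can improve on Example 2 by at most a factor $O(\sqrt{\log m})$.

### C. Nondeterministic Automata

The automata in this subsection use only the degrees 0 and 1. Given a finite set $U$ and a relation $\mathcal R\subseteq U^{2k}$ with $2k\le r$, let $\mathcal A(U,\mathcal R)$ have states $U\cup\{S_0,S_+\}$, with $S_+$ final, and the following rules.

1) For each $w\in U$, a symbol $b_w$ has the rule $(S_0,\dots,S_0)\to w$, and the rules $(S,S_0,\dots,S_0)\to S$ for $S\in U\cup\{S_0\}$.
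2) A symbol $a$ sends every tuple of $\mathcal R$, padded with $S_0$, to $S_+$.

For $X\subseteq U$, a chain $t_X$ of the symbols $b_w$, $w\in X$, reaches exactly the states $X\cup\{S_0\}$. Hence $a(t_{X_1},\dots,t_{X_{2k}})$, padded with nil children, is accepted exactly when $\mathcal R$ meets $X_1\times\dots\times X_{2k}$.

For rank two we use the following result of Braverman and Moitra [3]; see also [9].

*Proposition 2:* Suppose that a private-coin two-party protocol decides whether two subsets of $[n]$ intersect, with success probability at least $1/2+\gamma$ on every input. Then it communicates $\Omega(\gamma n)$ bits.

*Theorem 4:* There are NFFRTAs with $m$ states, $m-1$ symbols and rank two for which every encoding, of any size, has tolerance $O((\log m)/m)$.

*Proof:* Take $U=[n]$ with $n=m-2$, and let $\mathcal R$ be equality. Let $P$ be the form for $a$, and put
$$\beta_X(j)=P(u(t_X),e_j),\qquad q_X(j)=\frac{|\beta_X(j)|}{\|\beta_X\|_1}.$$
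Suppose that Alice holds $X$, samples $j$ from $q_X$, and gives Bob the index $j$ and the sign of $\beta_X(j)$. Bob holds $Y$ and outputs this sign times coordinate $j$ of $u(t_Y)$. The mean output is $P[t_X,t_Y]/\|\beta_X\|_1$. It is positive exactly when $X$ meets $Y$, and by (6) its magnitude is at least $\eta$.

It remains to transmit $j$ at a cost independent of $N$. By Proposition 1a), there is one probability vector $\omega$ such that every $\beta_X$ vanishes outside its support and satisfies $\sum_j\beta_X(j)^2/\omega_j\le4\|P\|^2$. By (6), $\|\beta_X\|_1\ge|P[t_X,t_Y]|\ge\eta^2\|P\|$. Therefore
$$\sum_j\frac{q_X(j)^2}{\omega_j}\le4\eta^{-4}.$$
Put $\Lambda=32\eta^{-5}$. By Markov's inequality, the indices with $q_X(j)>\Lambda\omega_j$ have $q_X$-probability at most $\eta/8$.

We apply standard rejection sampling. The parties publicly draw $\lceil16\Lambda/\eta\rceil$ independent indices from $\omega$. Alice accepts a draw $j$ with probability $q_X(j)/(\Lambda\omega_j)$ if this number is at most 1, and rejects it otherwise. She sends the position of the first accepted draw, together with the sign. If there is none, Bob guesses.

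Each draw is accepted with probability at least $1/(2\Lambda)$, so all fail with probability at most $\eta/8$. An accepted index is within total variation distance $\eta/8$ of $q_X$. The mean output thus changes by at most $\eta/2$. We obtain a protocol with $O(\log(1/\eta))$ bits and success probability at least $1/2+\eta/4$.

Following Newman [12], Hoeffding's inequality and a union bound over the $4^n$ inputs give $O(n/\eta^2)$ public strings that preserve success probability $1/2+\eta/8$. Alice picks one privately and sends its index. Proposition 2 now yields $\eta n=O(\log(n/\eta))$, so $\eta=O((\log n)/n)$. ∎

For higher ranks we combine several intersection problems. Let $U_n=[n]\times\{1,2\}\times\{0,1\}$. For $z\in\{0,1\}^n$, define a distribution $\mathcal D_z$ on pairs of subsets of $U_n$ as follows. Choose $x\in\{0,1\}^{n\times2}$ and $v\in\{1,2\}^n$ uniformly, put $w_j=x_{j,v_j}\oplus z_j\oplus1$, and let
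$$X=\{(j,i,x_{j,i}):j\in[n],\ i=1,2\},\qquad Y=\{(j,v_j,w_j):j\in[n]\}.$$
Then $X$ meets $Y$ exactly when $z\ne0$. This is Sherstov's pattern matrix construction [18]. The next lemma combines it with the polynomial argument of Nisan and Szegedy [13].

*Lemma 6:* Let $\Gamma>0$ and $0<\zeta\le1$. Let $q$ be an average of functions $z\mapsto\mathbb E_{\mathcal D_z}P(\xi_X,\xi'_Y)$, where each $P$ is bilinear with $\|P\|\le\Gamma$ and all vectors have entries in $[-1,1]$. Suppose that $q(0)<0$ and that $q(z)\ge\zeta\Gamma$ for $z\ne0$. Put $D=\lceil2\log(8/\zeta)\rceil$ and $g=n/(8D^2)$. If $g\ge1$, then
$$\max_{z\ne0}q(z)\ge g\cdot\frac1n\sum_jq(e_j).$$

*Proof:* First consider a single form. By Proposition 1a), $P(\xi_X,\xi'_Y)=\langle\phi(x),\psi_v(w)\rangle$ for Euclidean vectors with $\max\|\phi\|_2\cdot\max\|\psi\|_2\le2\Gamma$. For $I\subseteq[n]$, put $I_v=\{(j,v_j):j\in I\}$. When $z$ is uniform, so is $(x,v,w)$. The Fourier coefficients therefore satisfy
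$$\hat q(I)=\pm\,\mathbb E_v\langle\hat\phi(I_v),\hat\psi_v(I)\rangle .$$
Cauchy–Schwarz and Parseval's identity give
$$\sum_I2^{|I|/2}|\hat q(I)|\le\Big(\sum_I2^{|I|}\mathbb E_v\|\hat\phi(I_v)\|_2^2\Big)^{1/2}\Big(\sum_I\mathbb E_v\|\hat\psi_v(I)\|_2^2\Big)^{1/2}\le2\Gamma .$$
This bound is preserved by averaging.

Let $A=\frac1n\sum_jq(e_j)$ and $B=\max_z|q(z)|$. The truncation $\tilde q$ of $q$ to degree $D$ has uniform error at most $2^{-D/2}\cdot2\Gamma\le A/4$. Let $f(\theta)$ be the mean of $\tilde q$ when the bits of $z$ are independent and equal 1 with probability $\theta$. Then $f$ is a polynomial of degree at most $D$, it is bounded by $2B$ on $[0,1]$, and
$$f'(0)=\sum_j\big(\tilde q(e_j)-\tilde q(0)\big)\ge\frac n2\big(A+|q(0)|\big).$$
Markov's inequality for polynomials gives $|f'(0)|\le4D^2B$. Hence $B\ge g(A+|q(0)|)$. In particular $B>|q(0)|$, so the maximum is attained at some $z\ne0$. ∎

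*Theorem 5:* For fixed $r\ge2$ and $k=\lfloor r/2\rfloor$, there are NFFRTAs with $m$ states, fewer than $m$ symbols and rank $r$ for which every encoding, of any size, has tolerance $O(((\log^3m)/m)^k)$.

*Proof:* Put $L=\lceil\log m\rceil$, $n=\lfloor(m-2)/(4L)\rfloor$ and $U=[L]\times U_n$. Let $\mathcal R$ consist of all tuples
$$\big((l,y_1),(l,y_1),\dots,(l,y_k),(l,y_k)\big),\qquad l\in[L],\ y_i\in U_n.$$
Pad $\mathcal A(U,\mathcal R)$ with unused states to reach $m$, and let $P$ be the form for $a$. We may assume that $\eta\ge m^{-k}$. With $\zeta=\eta^r$, the factor in Lemma 6 is then $g=\Omega(m/\log^3m)$, and $1\le g\le m$ for large $m$.

For $i\in[k]$ and $l\in[L]$, let $z^{i,l}$ initially be independent uniformly random unit vectors. Draw the pairs $(X^{i,l},Y^{i,l})$ independently from $\mathcal D_{z^{i,l}}$. At *stage* $l$, assign the following sets to the children.

1) Child 1 receives $\{l\}\times X^{1,l}$.
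2) Child $2i-1$, for $i>1$, receives $\bigcup_{l'}\{l'\}\times X^{i,l'}$.
3) Child $2i$ receives $\bigcup_{l'}\{l'\}\times Y^{i,l'}$.

Let $p_l$ be the resulting value of $P$. The tree at stage $l$ is accepted exactly when $z^{1,l},\dots,z^{k,l}$ are all nonzero. By (6), $\mathbb Ep_1\ge\eta^r\|P\|$ at the start.

We go through the stages in order. At stage $l$, take $i=1,\dots,k$ in turn and view $\mathbb Ep_l$ as a function of $z^{i,l}$. Conditioning on all other pairs shows that it is an average of the kind required in Lemma 6, with $\Gamma=\|P\|$. Lemma 3 supplies the conditions on its sign and size. We can therefore fix $z^{i,l}$ to a nonzero value that multiplies $\mathbb Ep_l$ by at least $g$. The whole stage gains a factor $g^k$.

Passing to stage $l+1$ changes only child 1. Both values are positive, so (6) with $I=\{1\}$ gives $p_{l+1}\ge\eta\,p_l$ pointwise. After the last stage,
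$$\|P\|\ge\mathbb Ep_L\ge\eta^{r+L}g^{kL}\|P\|.$$
Since $g\le2^L$, we conclude that $\eta\le g^{-k}g^{kr/(L+r)}\le2^{kr}g^{-k}$. ∎

Theorems 2, 4 and 5 together give the following.

*Corollary 2:* We have $\varepsilon_{\rm NF}(m,2)=\Theta((\log m)/m)$. For fixed $r\ge3$,
$$\Omega\!\left(\frac{\log m}{m^{r-1}}\right)\le\varepsilon_{\rm NF}(m,r)\le O\!\left(\Big(\frac{\log^3m}m\Big)^{\lfloor r/2\rfloor}\right).$$

## V. Conclusion

For one-layer high-order networks with a response neuron, we have determined the order of the best worst-case tolerance for deterministic automata of every fixed rank, and for nondeterministic fuzzy automata of rank two. On strings, Theorem 1 gives a constant tolerance. On trees the tolerance must decrease polynomially with the number of states, however many neurons are used. It nevertheless remains far above the level required in [11].

Two questions remain open. The first is the exact exponent for nondeterministic automata of rank at least three, which lies between $\lfloor r/2\rfloor$ and $r-1$. The second concerns the response neuron, on which Lemma 3 relies. Our limits do not cover arbitrary codes whose acceptance decision is left entirely to a separate output network, nor networks with several layers at each vertex.
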